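# A Short Convergence Proof for the Multilayer BP Neural Network with Momentum Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak and strong convergence theorems of Xu and Xie for back-propagation (BP) with adaptive momentum and two hidden layers. It uses one Taylor expansion and one completed square, and its condition on the learning rate does not involve the momentum factor. The printed theorems need three corrections, and we show by counterexamples that none of them can be omitted.

## 1. Introduction

A momentum term lets each step of the BP algorithm reuse the direction of the preceding step. Zhang, Wu and Zheng [1] studied an adaptive rule in which the length of this term is proportional to the length of the current gradient, for networks without a hidden layer. Wu et al. [2] treated one hidden layer. Xu and Xie [3] treated two, using three nested Taylor expansions, five lemmas of estimates and a quoted lemma on sequences.

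The closest work, and the simplest earlier proof that we know, is that of Agarwal, Klobusicky and Schonfeld [4], who allow any depth and skip connections. They derive one recurrence for the increments of the layer outputs and another for their linearizations. They then compare the two and estimate the remainders.

The proof below estimates no layer increments. It regards the momentum term as a relative error in the gradient, a model that goes back to Polyak [5]. The descent inequality for this model is known when the gradient is globally Lipschitz; see Berahas, Cao and Scheinberg [6, Section 3.7]. Here a global Lipschitz constant is not available, and compactness cannot replace it, because the input weights may be unbounded. Explicit layer-by-layer smoothness estimates, such as those of Mu and Klabjan [7], also involve the input weights. We use instead the observation that a single class of functions is closed under all the operations of the network. Convergence of the weights then follows from a classical argument of Ostrowski [8]. Every step is proved in full.

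Section 2 states the theorems and compares them with those of [3], which are false if read literally. Section 3 contains the whole proof. Section 4 gives the counterexamples and is not needed for the proof.

## 2. Momentum BP Algorithm and Its Convergence

The network has layers of sizes $l,m,n,1$ and weights $U\in\mathbb R^{m\times l}$, $V\in\mathbb R^{n\times m}$, $w\in\mathbb R^n$. We collect the weights in one vector $\theta=(w,V,U)$. Weights and gradients carry the Euclidean norm, and Hessians carry the operator norm. Let $G$ apply the activation function $g:\mathbb R\to\mathbb R$ to each coordinate. For samples $(\xi^j,O^j)\in\mathbb R^l\times\mathbb R$, the error function is

$$E(\theta)=\frac12\sum_{j=1}^J\Big[O^j-g\big(w\cdot G(VG(U\xi^j))\big)\Big]^2. \tag{1}$$

A *block* of $\theta$ is the vector $w$, a row $v_i$ of $V$, or a row $u_i$ of $U$. Write $E_b$ for the gradient with respect to a block $b$, and put $\Delta b^k=b^k-b^{k-1}$. Starting from arbitrary $\theta^0,\theta^1$, each block is updated for $k\ge1$ by

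$$\Delta b^{k+1}=-\eta E_b(\theta^k)+\tau_{k,b}\,\Delta b^k,\qquad
\tau_{k,b}=\begin{cases}\tau\,\|E_b(\theta^k)\|/\|\Delta b^k\|,&\Delta b^k\ne0,\\ 0,&\Delta b^k=0.\end{cases} \tag{2}$$

Here $\eta>0$ is the learning rate, and $\tau=s\eta$ with $0<s<1$ is the momentum factor. We use three assumptions.

**(A1)** $g$ is twice differentiable, and $g,g',g''$ are bounded on $\mathbb R$.

**(A2)** There is an $M$ such that $\|w^k\|\le M$ and $\|V^k\|\le M$ for all $k\ge1$.

**(A3)** The set $\Omega=\{\theta:\nabla E(\theta)=0\}$ is finite.

**Remark 2.1.** As printed in [3], (A2) mentions only $w^k$. The proof there also uses it to bound $V^k$, for instance to obtain the constant $C_4$ in its Lemma 3.2. Our (A2) is therefore the hypothesis actually used in [3], and it agrees with that of [4]. With a bound on $w^k$ alone, weak convergence is false (Example 4.2). No bound on $U^k$ is assumed.

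**Theorem 2.1 (weak convergence).** *Assume (A1) and (A2). There is a constant $L>0$, depending only on $g$, $M$, the samples and the layer sizes, with the following property. If $\eta\le1/L$, then $E(\theta^k)$, $k\ge1$, is nonincreasing and tends to a limit $E^*\ge0$, and*

$$\sum_{k=1}^\infty\|\nabla E(\theta^k)\|^2\le\frac{2E(\theta^1)}{\eta(1-s^2)}. \tag{3}$$

*In particular, $E_w(\theta^k)$, $E_{v_i}(\theta^k)$ and $E_{u_i}(\theta^k)$ all tend to zero.*

**Theorem 2.2 (strong convergence).** *Assume (A1)–(A3) and $\eta\le 1/L$. Unless $\|U^k\|\to\infty$, the sequence $\theta^k$ converges to a point $\theta^*\in\Omega$, and $E(\theta^*)=E^*$.*

**Remark 2.2.** Conditions (18) and (48) of [3] each require $\eta<(1-s)/(C^*P(s))$ for an explicit function $P$ with $P\ge1/5$ on $(0,1)$. With $C^*=5L$, each implies $\eta\le1/L$, so our theorems cover these conditions.

The strong convergence theorem of [3] omits the exception $\|U^k\|\to\infty$, because the lemma on sequences quoted there lacks a boundedness hypothesis. It also calls the limit a local minimum. Example 4.1 shows that the exception occurs and that the limit need not be a local minimum. Excluding $\|U^k\|\to\infty$ is the weakest possible extra hypothesis, since every convergent sequence satisfies it.

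## 3. Proof of Theorems

Write $p^k=\nabla E(\theta^k)$ and $d^k=\theta^{k+1}-\theta^k$. Let

$$K=\{\theta:\|w\|\le M,\ \|V\|\le M\}.$$

This set is convex, and it places no restriction on $U$.

### 3.1. Error function expansion

The momentum term in (2) has length at most $s\eta\|E_b(\theta^k)\|$. Squaring and summing over the blocks gives

$$\|d^k+\eta p^k\|\le s\eta\|p^k\|,\qquad\text{and hence}\qquad\|d^k\|\le2\eta\|p^k\|. \tag{4}$$

Suppose that $\|\nabla^2E\|\le1/\eta$ on the segment from $\theta^k$ to $\theta^{k+1}$. Then Taylor's formula and (4) give

$$E(\theta^{k+1})-E(\theta^k)\le p^k\cdot d^k+\frac{\|d^k\|^2}{2\eta}
=\frac{\|d^k+\eta p^k\|^2-\eta^2\|p^k\|^2}{2\eta}
\le-\frac{\eta(1-s^2)}2\|p^k\|^2. \tag{5}$$

### 3.2. Useful lemmas

**Lemma 3.1.** *Under (A1), $\nabla E$ and $\nabla^2E$ are bounded on $K$.*

*Proof.* Let $\mathcal B$ be the class of twice differentiable functions $f(\theta)$ for which $f$, $\nabla f$ and $\nabla^2f$ are bounded on $K$. It contains the constants and the entries of $w$ and $V$. It is closed under sums and, by the product rule, under products. By (A1) and the formulas

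$$\nabla(g\circ f)=g'(f)\nabla f,\qquad\nabla^2(g\circ f)=g''(f)\,\nabla f\,\nabla f^{T}+g'(f)\nabla^2f,$$

we have $g\circ f\in\mathcal B$ whenever $\nabla f$ and $\nabla^2f$ are bounded on $K$, *even if $f$ is not*. This applies to every $f\in\mathcal B$ and to the linear functions $u_i\cdot\xi^j$.

By (1), $E$ is built from the functions $g(u_i\cdot\xi^j)$, the constants and the entries of $w$ and $V$ by sums, products and applications of $g$. Hence $E\in\mathcal B$. ∎

**Lemma 3.2** (after Ostrowski [8]). *Let $F:\mathbb R^N\to\mathbb R^N$ be continuous with finitely many zeros. If $F(x^k)\to0$, $x^{k+1}-x^k\to0$, and $x^*$ is a cluster point of $(x^k)$, then $x^k\to x^*$.*

*Proof.* For each small $\varepsilon>0$, the compact shell $\varepsilon\le\|x-x^*\|\le2\varepsilon$ contains no zero of $F$, so $\|F\|$ has a positive minimum there. From some index on, therefore, the sequence avoids the shell and its steps are shorter than $\varepsilon$. At some later index it lies in the ball $\|x-x^*\|<\varepsilon$. It then stays in that ball, since a step out of it would land in the shell. ∎

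### 3.3. Proof of Theorems 2.1 and 2.2

By Lemma 3.1, choose $L>0$ with $\|\nabla^2E\|\le L$ on $K$, and let $\eta\le1/L$. By (A2) and convexity, $K$ contains the segment from $\theta^k$ to $\theta^{k+1}$, so (5) holds for all $k\ge1$. Thus the nonnegative sequence $E(\theta^k)$ is nonincreasing and converges. Summing (5) gives (3). This proves Theorem 2.1.

Now $p^k\to0$, and so $d^k\to0$ by (4). Unless $\|U^k\|\to\infty$, (A2) shows that $(\theta^k)$ has a bounded subsequence, and hence a cluster point $\theta^*$. Under (A3), Lemma 3.2 with $F=\nabla E$ gives $\theta^k\to\theta^*$. By continuity, $\nabla E(\theta^*)=0$ and $E(\theta^*)=E^*$. This proves Theorem 2.2. ∎

**Remark 3.1.** The same proof applies to feedforward networks of any depth, with biases and skip connections. Define $K$ by bounding the weights on edges that leave hidden neurons. By induction along the network, the input of each neuron is a linear function plus a member of $\mathcal B$, so its output lies in $\mathcal B$. The rest is unchanged, with $\|\theta^k\|\to\infty$ as the exception in Theorem 2.2. In particular, this recovers the weak convergence theorem of [4].

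## 4. Counterexamples to the Uncorrected Statements

In both examples $l=m=n=1$ and $J=2$, so $\theta=(w,v,u)\in\mathbb R^3$. The first example concerns strong convergence. Minima at infinity and diverging weights are known in other network settings [9, 10]. The point here is that (A1)–(A3) all hold.

**Example 4.1.** *Let $g(t)=1/(1+e^{-t})$, $(\xi^1,O^1)=(1,1)$ and $(\xi^2,O^2)=(0,\frac12)$.*

*(a) $\Omega$ consists of one point, which is not a local minimum. The iteration started there stays there.*

*(b) There are initial weights and a bound $M$ such that, for every $s$ and all small $\eta$, (A2) holds and $u^k\to\infty$.*

*Proof.* Put $x_j=g(u\xi^j)$, $y_j=g(vx_j)$, $z_j=g(wy_j)$ and $a_j=(z_j-O^j)g'(wy_j)$. Then $x_2=\frac12$, $a_1<0$, and

$$E_w=a_1y_1+a_2y_2,\qquad E_v=w\sum_{j}a_jg'(vx_j)x_j,\qquad E_u=a_1wv\,g'(vx_1)g'(u).$$

At a stationary point $w\ne0$, since $w=0$ gives $a_2=0$ and $E_w<0$. So $E_u=0$ forces $v=0$. Next, $E_w=0$ forces $a_2=-a_1$ and $z_1=z_2=\frac34$. Finally, $E_v=0$ forces $x_1=x_2$. Hence $\Omega=\{\theta^*\}$, where $\theta^*=(2\ln3,0,0)$ and $E(\theta^*)=\frac1{16}$. By (2), the iteration started at $\theta^*$ is constant.

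We have the identity

$$E=\tfrac14\big(z_1+z_2-\tfrac32\big)^2+\tfrac14\big(\tfrac12-(z_1-z_2)\big)^2. \tag{6}$$

Given $u,v>0$, choose $w>0$ with $z_1+z_2=\frac32$. Then $\frac12<z_2<\frac34<z_1<1$, so $E<\frac1{16}$ by (6). Also $(\ln3)/y_1<w<(\ln3)/y_2$, so these points tend to $\theta^*$ as $u,v\to0$. This proves (a).

For (b), take one of these points as $\theta^0=\theta^1$, and let $\delta\in(0,\frac12)$ be its value of $z_1-z_2$. On the set

$$S=\{\theta:\ w,v,u>0,\ E(\theta)\le E(\theta^1)\},$$

identity (6) gives $z_1-z_2\ge\delta$. Since $g$ is increasing and 1-Lipschitz with values in $(0,1)$, on $S$ we have

$$g(w/2)\le z_2\le1-\delta,\qquad\delta\le w(y_1-y_2)\le w\big(1-g(v/2)\big),\qquad\delta\le wv\min(u,1).$$

The first two estimates give $w,v\le M_0$ for some $M_0\ge1$. The third then gives $w,v,u\ge\rho:=\delta/M_0^2$.

Take $M=M_0+1$. By Lemma 3.1 and (4), for all small $\eta\le1/L$, every step from $S$ is shorter than $\rho<1$. It therefore ends in $K$ and in the positive octant, and hence in $S$ by (5). So (A2) holds. Since $E(\theta^k)\le E(\theta^1)<E(\theta^*)$, Theorem 2.2 forces $u^k\to\infty$. ∎

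The second example shows that the bound on $V^k$ cannot be dropped, even if the threshold for $\eta$ may depend on $s$ and on the initial weights.

**Example 4.2.** *There are a smooth $g$ satisfying (A1), two samples and initial weights such that, for all rational $\eta\in(0,\frac1{26}]$ and $s\in(0,1)$, we have $\frac1{13}\le w^k\le\frac14$ for all $k$, but $E_u(\theta^k)\not\to0$.*

*Proof.* Take $(\xi^1,O^1)=(0,2)$, $(\xi^2,O^2)=(1,1)$ and $\theta^0=\theta^1=(\frac14,2,2)$. Call a smooth $g$ satisfying (A1) *admissible* if

- $g(t)=1-t$ on $[-1,1]$;
- $-2\le g\le-1$ and $g'<0$ on $[2,\infty)$, with $g'\le-3^{-i}$ on $[4^i,4^i+1]$ for all $i\ge1$;
- $2\le g\le3$ and $g'\ge0$ on $(-\infty,-2]$.

Since $\sum_{i\ge1}3^{-i}<1$, there is an admissible $g_0$ that equals $3$ on $(-\infty,-2]$.

*Step 1: the iteration for an admissible $g$.* On the region $R=\{\frac1{13}\le w\le\frac14,\ v\ge2,\ u\ge2\}$, put

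$$t=vg(u)\le-2,\qquad A=-g(v)\in[1,2],\qquad B=g(t)\in[2,3].$$

Near $R$ we have $E=\frac12(1-wA)^2+\frac12w^2B^2$. Hence on $R$,

$$\begin{aligned}
E_w&=(A^2+B^2)w-A,\\
E_v&=(1-wA)wg'(v)+w^2Bg'(t)g(u)\le g'(v)/26,\\
E_u&=w^2B\,g'(t)\,v\,g'(u)\le0.
\end{aligned}$$

By (2), each scalar weight moves by $-\lambda$ times its partial derivative, for some $\lambda\in[(1-s)\eta,(1+s)\eta]$. Since $\lambda(A^2+B^2)\le1$, the new $w$ lies between the old $w$ and $A/(A^2+B^2)\in[\frac1{13},\frac14]$. So the iterates stay in $R$, $u^k$ is nondecreasing, and

$$\Delta v^{k+1}\ge c\,|g'(v^k)|,\qquad c=(1-s)\eta/26.$$

As $g'$ is continuous and nonzero on $[2,\infty)$, it follows that $v^k\to\infty$. The numbers $t^k=v^kg(u^k)$ satisfy $t^{k-1}-t^k\ge\Delta v^k$, and so decrease to $-\infty$.

The step at which $v^k$ first exceeds $4^i+1$ either starts in $[4^i,4^i+1]$ or is longer than $1$. In both cases $\Delta v^k\ge c\,3^{-i}$. Therefore

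$$\limsup_{k\to\infty}\ v^k\,(t^{k-1}-t^k)=\infty. \tag{7}$$

*Step 2: creating one large gradient.* Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$. Suppose that $g$ is admissible and equals a constant greater than $2$ on $(-\infty,T]$, where $T\le-2$. Fix $(\eta,s)$.

Once $t^k<T$ we have $E_u(\theta^k)=0$, so $u^k$ is eventually constant. By (7), there are arbitrarily large $k$ for which $h=1/(v^k|g'(u^k)|)$ satisfies

$$t^k+h<t^{k-1}<T-1,\qquad 2h^2<g(T)-2.$$

For such a $k$, replace $g$ by

$$\tilde g(t)=g(t)-h\int_t^\infty\beta\Big(\frac{r-t^k}{h}\Big)\,dr.$$

Then $\tilde g$ is admissible and equals a constant greater than $2$ on $(-\infty,\tilde T]$, where $\tilde T=t^k-h$. The iterates $\theta^1,\dots,\theta^k$ are unchanged, because they use $g$ and $g'$ only on $[t^{k-1},\infty)$. But now $\tilde g'(t^k)=h$, so

$$|E_u(\theta^k)|=(w^k)^2\,\tilde g(t^k)\ge2/169. \tag{8}$$

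*Step 3: repetition.* List the rational pairs $(\eta,s)$ so that each occurs infinitely often. Starting from $g_0$ and $T=-2$, apply Step 2 to each pair in turn, with increasing indices $k$ and with $\tilde T$ as the next $T$.

Each change takes place to the left of $T-1$, so it preserves all earlier instances of (8), and the functions stabilize on every half-line $[a,\infty)$. The bumps added to $g'$ have disjoint supports, heights below $1$, and slopes at most $\max|\beta'|$ in absolute value. The limit function is therefore admissible. For this function and each rational pair, Step 1 bounds $w^k$, while (8) holds for infinitely many $k$. ∎

## 5. Conclusion

Convergence of the momentum BP algorithm rests on two facts. The momentum term is shorter than the gradient step by a fixed factor, and the Hessian of the error is bounded once the weights after the first layer are bounded. These facts give the theorems of [3], with the necessary corrections, for every $s\in(0,1)$ under the single condition $\eta\le1/L$, and at any depth. The activation function in Example 4.2 is specially constructed. We have not determined whether the bound on $V^k$ can be dropped for the logistic function.

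## References

[1] N. M. Zhang, W. Wu, G. F. Zheng, Convergence of gradient method with momentum for two-layer feedforward neural networks, IEEE Trans. Neural Netw. 17 (2006), 522–525.

[2] W. Wu, N. M. Zhang, Z. X. Li, L. Li, Y. Liu, Convergence of gradient method with momentum for back-propagation neural networks, J. Comput. Math. 26 (2008), 613–623.

[3] X. Xu, G. Xie, Convergence Analysis of Multilayer BP Neural Network with Momentum Term.

[4] C. Agarwal, J. Klobusicky, D. Schonfeld, Convergence of backpropagation with momentum for network architectures with skip connections, arXiv:1705.07404.

[5] B. T. Polyak, Introduction to Optimization, Optimization Software, New York, 1987.

[6] A. S. Berahas, L. Cao, K. Scheinberg, Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086.

[7] S. Mu, D. Klabjan, Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness, arXiv:2608.11479.

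[8] A. M. Ostrowski, Solution of Equations and Systems of Equations, 2nd ed., Academic Press, New York, 1966.

[9] H. Petzka, C. Sminchisescu, Non-attracting regions of local minima in deep and wide neural networks, J. Mach. Learn. Res. 22 (2021), 1–34.

[10] D. Gallon, A. Jentzen, F. Lindner, Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks, arXiv:2211.15641.
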